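\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Reg}{\mathrm{Regret}_K}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Adaptive Regret via Calibrated Flows\\ in Adversarial MDPs}
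\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic MDPs with unknown dynamics and adversarial rewards under full information. With horizon $H$, $S$ states, $A$ actions and $K$ episodes, the optimal worst-case leading term of the regret is now known to be $\widetilde\Theta(H\sqrt{SAK})$. We prove a stronger guarantee that charges each state-action pair $z$ separately. With high probability, against an adaptive adversary, the regret to any policy $\pi$ is
\[
\widetilde O\Bigl(\sum_z q^\pi(z)\sqrt{\Lambda(z)}+\sum_z\sqrt{\Sigma(z)}+H\cdot\#\{\text{visited pairs}\}\Bigr).
\]
Here $q^\pi$ is the occupancy measure of $\pi$, $\Lambda(z)$ is the variation of the rewards at $z$, and $\Sigma(z)$ is the variance of the next state's value, summed over the visits to $z$. The parameters $S$ and $A$ appear explicitly only in logarithms. If $N$ pairs have random transitions, the bound is $\widetilde O(H\sqrt{(N+1)K}+HSA)$. This gains a factor of up to $\sqrt{SA}$ over the best earlier leading term, and we show that it is tight for every $N$ and $K$. We also identify a quantity $\Gamma(P)$ such that, near \emph{every} transition function $P$, the minimax regret for large $K$ is $(1+\Gamma(P))\sqrt K$ up to horizon and logarithmic factors. A single algorithm attains all of these rates.
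\end{abstract}

\section{Introduction}

In an adversarial MDP \citep{even2009}, the dynamics stay fixed while the rewards change arbitrarily between episodes. If the dynamics are known and each reward function is revealed in full, the optimal regret is $\widetilde\Theta(H\sqrt K)$ \citep{zimin2013}, where $H$ is the horizon and $K$ is the number of episodes. The total number of states $S$ and the number of actions $A$ then matter only logarithmically.

Unknown dynamics change this. \citet{schlisselberg2026} prove expected regret $\widetilde O(\sqrt{H^3SAK}+H^3S^2A)$. \citet{li2026minimax} and \citet{zhang2026} subsequently reduced the leading term to $\widetilde O(H\sqrt{SAK})$, even under bandit feedback, which matches the lower bound of \citet{domingues2021} for large $K$. Unknown dynamics therefore cost a factor $\sqrt{SA}$ in the worst case. These guarantees charge that factor on every MDP, including one in which almost all transitions are deterministic or almost all states are hard to reach.

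We replace this factor by a sum of local costs (Theorem~\ref{thm:main}). Up to logarithms, the unknown transition at a visited pair costs $H$ plus the square root of the value variance accumulated at that pair. The transition at an unvisited pair costs nothing. The bound never exceeds $\widetilde O(H\sqrt{SAK})$, and its additive term is at most $\widetilde O(HSA)$, compared with $\widetilde O(H^2S^3A^2\max\{SA,H^2\})$ in \citet{li2026minimax}. Table~\ref{tab:comparison} illustrates the improvement in the leading term.

\begin{table}[t]
\centering\small
\begin{tabular}{lc}
\hline
Result & Leading term\\
\hline
\citet{rosenberg2019} & $HS\sqrt{AK}$\\
\citet{tiapkin2025} & $\sqrt{H^6SAK}$\\
\citet{schlisselberg2026} & $\sqrt{H^3SAK}$\\
\citet{li2026minimax}; \citet{zhang2026} & $H\sqrt{SAK}$\\
This work (Corollary~\ref{cor:class}) & $H\sqrt{(N+1)K}$\\
Lower bound (Theorem~\ref{thm:class-lower}) & $H\sqrt{(N+1)K}$\\
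\hline
\end{tabular}
\caption{Guarantees, up to logarithms, when $N\le SA$ state-action pairs have random transitions. Our algorithm knows neither these pairs nor $N$.}
\label{tab:comparison}
\end{table}

Our algorithm, \emph{CalFlow}, keeps no confidence set for the dynamics. It runs follow-the-regularized-leader (FTRL) over flows, each of which encodes a policy together with a model, and it penalizes a flow whose model overpredicts the observed values. The main difficulty is that an error at one noisy pair corrupts the predicted values at all pairs upstream of it. We design the penalty so that the regret bound contains the \emph{negative} of the total squared error, which pays for this corruption.

\paragraph{Summary of contribution.}
\begin{itemize}
\item We prove a high-probability regret bound against adaptive adversaries that decomposes over state-action pairs and has no explicit polynomial factor in $S$ or $A$ (Theorem~\ref{thm:main}).
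\item We show that all three of its terms are necessary, including their dependence on $H$ (Theorem~\ref{thm:class-lower}).
\item For every transition function, we determine the local minimax regret against adaptive adversaries up to a factor $O(H^2\log(SAK))$ (Theorem~\ref{thm:instance}).
\end{itemize}

\subsection{Related Work}

\paragraph{Stationary MDPs.}
\citet{azar2017} obtained the optimal leading term for fixed rewards, and \citet{zhang2025} attained it for every $K$. Variance-dependent bounds appear in \citet{zanette2019}, \citet{zhou2023} and \citet{zhang2025}; their leading terms multiply a total variance by the number of state-action pairs. Charging each arm for its own variance is classical in bandits \citep{audibert2009}. \citet{chen2024} study guarantees that depend only on the reachable states.

\paragraph{Adversarial MDPs with known dynamics.}
\citet{zimin2013} use entropy regularization over occupancy measures, and \citet{li2026data} give data-dependent refinements. Our treatment of the rewards is taken from the experts literature. It combines variation around the mean \citep{hazan2010}, optimistic updates \citep{rakhlin2013}, and a quadratic correction with coordinatewise learning rates \citep{steinhardt2014,chen2021}.

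\paragraph{Adversarial MDPs with unknown dynamics.}
This setting originates with \citet{neu2012}. Optimization over state-action-state flows was used by \citet{rosenberg2019} and \citet{jin2020}, and combined with a logarithmic barrier by \citet{lee2020}. The closest data-dependent result is that of \citet{li2026policy}. Under full information they obtain $\widetilde O(\sqrt{H^2SA\,\Lambda}+\sqrt{S^2A\,Q})$ for a loss complexity $\Lambda$ and a transition complexity $Q$.

The closest algorithm is that of \citet{li2026minimax}. We use their idea of feeding FTRL a temporal-difference error divided by the planned occupancy; \citet{zhang2026} injects a related bias. Both works restrict the model by entrywise confidence intervals, which we avoid. Replacing a constraint by a zero-mean penalty is also the principle behind information relaxations \citep{brown2010}.

\section{Setting}

The state space $\cS$ is partitioned into layers $\cS_1,\dots,\cS_H$, and $\cS_{H+1}$ consists of one additional terminal state. The action set is $\cA$. Let $S=|\cS|$, $A=|\cA|$ and $\cZ=\cS\times\cA$. A pair $z\in\cS_h\times\cA$ has an unknown successor distribution $P(\cdot\mid z)$ on $\cS_{h+1}$. For a function $f$ of $s'$ or of $(z,s')$, we write $Pf(z)$ and $\var_z(f)$ for its mean and variance under $s'\sim P(\cdot\mid z)$.

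In episode $k$ the learner picks a Markov policy $\pi_k$. The adversary picks $r_k:\cZ\to[0,1]$, possibly depending on $\pi_k$ and on all earlier episodes. The learner runs $\pi_k$ from a fixed state $s_1\in\cS_1$, producing pairs $z_{k,h}=(s_{k,h},a_{k,h})$, and then observes all of $r_k$. Let $V_k^\pi$ and $Q_k^\pi$ be the value functions of $\pi$ under $(P,r_k)$. An omitted state argument means $s_1$. Let $q^\pi(z)$ and $q^\pi(s)$ be the probabilities that $\pi$ visits $z$ and $s$. The regret is
\[
\Reg\coloneqq\max_\pi\sum_{k=1}^K\bigl(V_k^\pi-V_k^{\pi_k}\bigr).
\]
This is the unknown-dynamics setting of \citet{schlisselberg2026}, except that their adversary is oblivious.

Let $I_k(z)$ indicate a visit to $z$ in episode $k$, and let $\cZ_K$ be the set of pairs visited at least once. Our complexity measures are
\[
\Lambda(z)\coloneqq\min_{c\in\mathbb R}\sum_{k=1}^K\bigl(r_k(z)-c\bigr)^2,
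\qquad
\Sigma(z)\coloneqq\sum_{k=1}^K I_k(z)\var_z\bigl(V_k^{\pi_k}\bigr).
\]
Throughout, $\delta\in(0,1]$ and $L\coloneqq3\log(4SAK/\delta)$. The symbol $\lesssim$ hides only universal constants.

\section{Calibrated Flow Optimization}

CalFlow has three components: a regularizer with separate learning rates at each pair, a penalty on the planned model, and a forecaster that centers the penalty.

\subsection{Local Stability on the Flow Polytope}

Set $\gamma=1/(SAK)$. For a nonnegative vector $x(z,s')$, indexed by pairs and states of the following layer, write $x(z)=\sum_{s'}x(z,s')$. Let $\cX$ be the set of such vectors satisfying
\begin{equation}\label{eq:flow}
x(z)\ge\gamma,\qquad
\sum_a x(s,a)=\ind{s=s_1}+A\gamma+\sum_z x(z,s)
\end{equation}
for all $z\in\cZ$ and $s\in\cS$. A flow $x\in\cX$ defines a policy $\pi_x(a\mid s)\propto x(s,a)$ and a model $P_x(s'\mid z)=x(z,s')/x(z)$. In inner products with flows, a function of $z$ is treated as constant in $s'$. The small source $A\gamma$ lets every policy $\pi$ be represented by a flow $x^\pi\in\cX$ whose model is exactly $P$ (Lemma~\ref{lem:flows}).

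Put $\alpha=1-1/(2L)$. We use an entropy and a \emph{R\'enyi barrier},
\[
\psi(t)=t\log\frac t\gamma,
\qquad
\Phi(y)=4L\log\frac{4}{\sum_{s'}y(s')^\alpha}.
\]
Applied to $y=x(z,\cdot)$, the function $\Phi$ is a logarithmic barrier on $x(z)$ minus a multiple of the R\'enyi entropy of $P_x(\cdot\mid z)$. Exponents this close to one are familiar from Tsallis regularization \citep{zimmert2019}. The useful feature of $\Phi$ is that its range is only $4L^2$, while its curvature controls the entire successor distribution however small $x(z)$ is.

Given payoff vectors $g_k$, predictions $\widehat r_k$ and weights $\lambda_k,w_k$, we compute
\begin{equation}\label{eq:ftrl}
x_k\in\operatorname*{argmax}_{x\in\cX}\Bigl\{
\Bigl\langle x,\widehat r_k+\sum_{k'<k}g_{k'}\Bigr\rangle
-\sum_z\bigl[\lambda_k(z)\psi(x(z))+w_k(z)\Phi(x(z,\cdot))\bigr]\Bigr\}.
\end{equation}
This is a convex program with at most $S^2A$ variables, which we assume is solved exactly. Write $\pi_k=\pi_{x_k}$ and $\bar P_k=P_{x_k}$. Let $\bar V_k,\bar Q_k\in[0,H]$ be the value functions of $\pi_k$ under $(\bar P_k,r_k)$.

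\begin{theorem}[Generic local guarantee]\label{thm:generic}
Let $g_k(z,s')=u_k(z)+\theta_k(z,s')/x_k(z)$. Suppose that $\lambda_k(z)>0$ and $w_k(z)\ge0$ are nondecreasing in $k$, that $|u_k(z)-\widehat r_k(z)|\le\lambda_k(z)/2$, and that $|\theta_k(z,s')|\le w_k(z)/2$. Then for every $x\in\cX$, with $0/0=0$,
\begin{align*}
\sum_k\ip{x-x_k}{g_k}
&\le\sum_z\bigl[L\lambda_K(z)x(z)+4L^2w_K(z)\bigr]\\
&\quad+2\sum_{k,z}\left[\frac{x_k(z)\bigl(u_k(z)-\widehat r_k(z)\bigr)^2}{\lambda_k(z)}
+\frac{\bar P_k\theta_k^2(z)}{w_k(z)}\right].
\end{align*}
\end{theorem}

Appendix~\ref{app:generic} gives the proof. The last term has no factor $1/x_k(z)$. For this reason we never need the planned occupancy to be close to the true one.

\subsection{The Penalty and Its Forecast}

Suppose that $z=z_{k,h}$. Define the centered successor value and the rollout error by
\[
d_k(z,s')=\bar V_k(s')-\bar P_k\bar V_k(z),
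\qquad
e_k(z)=\bar Q_k(z)-\sum_{h'\ge h}r_k(z_{k,h'}).
\]
Both lie in $[-H,H]$. We call the visit a \emph{repeat visit} if $z$ was visited in an earlier episode. At a repeat visit we will have $w_k(z)\ge160H$, and the penalty is
\begin{equation}\label{eq:penalty}
F_k(z,s')=\Bigl(1+\frac{e_k(z)}{4H}\Bigr)d_k(z,s')+\frac{9\,d_k(z,s')^2}{w_k(z)}.
\end{equation}
It satisfies
\begin{equation}\label{eq:Fd}
\tfrac12|d_k(z,s')|\le|F_k(z,s')|\le\tfrac32|d_k(z,s')|.
\end{equation}
The term $d_k$ corrects the bias of the planned value. The factor involving $e_k$ produces the negative squared error. The quadratic term cancels the stability cost.

Ideally we would take $\theta_k=PF_k-F_k$, which does not affect any flow whose model is $P$. The mean $PF_k$ is unknown, and the observed successor gives a biased estimate of it because that successor also influences $e_k$. This is the double-sampling problem of \citet{baird1995}. We instead output a forecast $b_k$ of $PF_k$ and test it on the successor seen at a later visit. The forecast errors reach the learner with weight $1$ and the comparator with weight proportional to $1/x_k(z)$, so we calibrate against both weights.

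\paragraph{The forecaster.}
Let $B=2H$. At its $i$th call, a forecaster receives a function $F_i$ bounded in absolute value by $B$, a weight $\omega_i\in[1/2,1]$ and a successor $y_i$. If $i>1$, it records the \emph{outcome} $c_{i-1}=F_{i-1}(y_i)$. With $f_i=(1,\omega_i)/\sqrt2$ and $R_0=0$, it computes
\begin{equation}\label{eq:forecaster}
\begin{aligned}
p_i&=\operatorname{clip}_{[-B,B]}\Bigl\langle f_i,\sum_{i'<i}f_{i'}(c_{i'}-p_{i'})\Bigr\rangle,
&U_i&=B^2L+\sum_{i'<i}c_{i'}^2,\\
R_i&=36\min\bigl\{Bi,\sqrt{LU_i}\bigr\},
&b_i&=p_i+R_i-R_{i-1},
\end{aligned}
\end{equation}
and returns $b_i$. The prediction $p_i$ is a clipped least-mean-squares rule, used in the manner of defensive forecasting \citep{vovk2005}. The increments of $R_i$ make the cumulative forecast optimistic.

\begin{algorithm}[t]
\caption{CalFlow: Calibrated Flow Optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$ and $\delta$.
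\STATE Start a forecaster $(z,j)$ for each $z\in\cZ$ and $j=0,\dots,\lfloor\log_2(2/\gamma)\rfloor$.
\FOR{$k=1,\dots,K$}
\STATE Let $\widehat r_k$ be the average of $r_1,\dots,r_{k-1}$, with $\widehat r_1=0$. Set
\[
\lambda_k(z)=8+\Bigl(\sum_{k'<k}\bigl(r_{k'}(z)-\widehat r_{k'}(z)\bigr)^2\Bigr)^{1/2}.
\]
\STATE Let $C_k(z)$ be the sum of the squared outcomes recorded so far by the forecasters of $z$. Set $w_k(z)=160H+\sqrt{C_k(z)}/L$ if $z$ has been visited, and $w_k(z)=0$ otherwise.
\STATE Compute $x_k$ by \eqref{eq:ftrl}, run $\pi_k$, and observe $r_k$. Set $\theta_k=0$.
\FORALL{repeat visits $z=z_{k,h}$ in this episode}
\STATE Choose $j$ with $2^j\gamma\le x_k(z)<2^{j+1}\gamma$.
\STATE Call forecaster $(z,j)$ with function $F_k(z,\cdot)$, weight $2^j\gamma/x_k(z)$ and successor $s_{k,h+1}$. Denote its output by $b_k(z)$.
\STATE Set $\theta_k(z,s')=b_k(z)-F_k(z,s')$ for all $s'$.
\ENDFOR
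\STATE Set $u_k=r_k-8(r_k-\widehat r_k)^2/\lambda_k$ and $g_k(z,s')=u_k(z)+\theta_k(z,s')/x_k(z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Unknown Dynamics}

We now analyze Algorithm~\ref{alg:main}. Define the value errors $\Delta_k(s)=\bar V_k(s)-V_k^{\pi_k}(s)$ and $\Delta_k(z)=\bar Q_k(z)-Q_k^{\pi_k}(z)$, and let
\begin{align*}
\epsilon_k(z)&=(\bar P_k-P)\bar V_k(z)=\Delta_k(z)-P\Delta_k(z),\\
\mu_k(z)&=Pd_k^2(z)=\epsilon_k(z)^2+\var_z(\bar V_k).
\end{align*}
We accumulate these quantities at each pair:
\[
M(z)=\sum_kI_k(z)\mu_k(z),\qquad
\Err(z)=\sum_kI_k(z)\bigl(\epsilon_k(z)^2+\var_z(\Delta_k)\bigr).
\]
Since $\bar V_k=V_k^{\pi_k}+\Delta_k$,
\begin{equation}\label{eq:M}
M(z)\le2\Sigma(z)+2\Err(z).
\end{equation}

Applying Theorem~\ref{thm:generic} to the flow $x^\pi$ gives (Lemma~\ref{lem:decomposition})
\begin{equation}\label{eq:decomposition}
\sum_k\bigl(V_k^\pi-V_k^{\pi_k}\bigr)\le H
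+\underbrace{\Rew}_{\text{changing rewards}}
+\underbrace{\sum_{z\in\cZ_K}\Loc(z)}_{\text{local costs}}
+\underbrace{\Bias}_{\text{corrected model bias}}.
\end{equation}
Here, with $\sum'_k$ ranging over the repeat visits to $z$,
\begin{align*}
\Rew&=\sum_zx^\pi(z)\Bigl[L\lambda_K(z)+8\sum_k\frac{(r_k(z)-\widehat r_k(z))^2}{\lambda_k(z)}\Bigr],\\
\Loc(z)&=2H+4L^2w_K(z)
+\sideset{}{'}\sum_k\Bigl[\Bigl(1-\frac{x^\pi(z)}{x_k(z)}\Bigr)P\theta_k(z)
+\frac{9\mu_k(z)+4b_k(z)^2}{w_k(z)}\Bigr],\\
\Bias&=\sum_k\Bigl[\Delta_k(s_1)-\sum_h\Bigl(1+\frac{e_k(z_{k,h})}{4H}\Bigr)\epsilon_k(z_{k,h})\Bigr].
\end{align*}

The first term is the regret that would remain with known dynamics (Lemma~\ref{lem:reward}). Calibration bounds each local cost by $O(L\sqrt{M(z)}+HL^2)$ (Lemma~\ref{lem:local}). This involves the planned values, whose variance can be large at a pair where $\Sigma(z)=0$. Lemma~\ref{lem:bias} shows that $\Bias$ contributes $-\Err(z)/(16H)$ at every pair. By \eqref{eq:M}, this lets us replace $M(z)$ by $\Sigma(z)$ at an additive cost $O(HL^2)$.

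\begin{theorem}[Unknown dynamics with full information]\label{thm:main}
For every transition function and every adaptive adversary, with probability at least $1-\delta$, CalFlow satisfies, simultaneously for all policies $\pi$,
\[
\sum_{k=1}^K\bigl(V_k^\pi-V_k^{\pi_k}\bigr)\lesssim
L\sum_zq^\pi(z)\sqrt{\Lambda(z)}+L\sum_z\sqrt{\Sigma(z)}+L^2H|\cZ_K|.
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. We give two consequences that do not refer to the learner's trajectories. In both we take $\delta=1/K$, so that the failure event adds at most $H$ to the expected regret.

For an integer $0\le N\le SA$, $\sigma\in[0,H]$ and $\rho\in[0,1]$, let $\mathcal C(N,\sigma,\rho)$ be the class of instances with the following properties:
\begin{itemize}
\item at most $N$ pairs have more than one possible successor;
\item $\sum_zq^\pi(z)\var_z(V_k^\pi)\le\sigma^2$ for all $\pi$ and $k$;
\item $\Lambda(z)\le\rho^2K$ for all $z$.
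\end{itemize}
By the law of total variance (Lemma~\ref{lem:ltv}), the second property always holds with $\sigma=H$. Thus $\mathcal C(SA,H,1)$ contains every instance.

\begin{corollary}\label{cor:class}
On $\mathcal C(N,\sigma,\rho)$, and without knowing $N$, $\sigma$ or $\rho$, CalFlow satisfies
\[
\E[\Reg]\lesssim L\rho H\sqrt K+L\sigma\sqrt{NK}+L^2HSA.
\]
In particular, $\E[\Reg]\lesssim L^2H\sqrt{SAK}$ for every instance and every $K$.
\end{corollary}
\begin{proof}
We have $\sum_zq^\pi(z)=H$. At most $N$ of the $\Sigma(z)$ are nonzero and $\E\sum_z\Sigma(z)\le\sigma^2K$, so Cauchy--Schwarz gives the first claim. For the second, use $HSA\le H\sqrt{SAK}$ if $K\ge SA$, and $\Reg\le HK\le H\sqrt{SAK}$ otherwise.
\end{proof}

Next, let $\nu(z)=1-\sum_{s'}P(s'\mid z)^2$ be the probability that two independent successors of $z$ differ, and define
\[
\Gamma(P)\coloneqq\max_{h,\pi}\sum_{z\in\cS_h\times\cA}\sqrt{q^\pi(z)\,\nu(z)}.
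\]
This quantity discounts pairs that are nearly deterministic and pairs that are hard to reach. It satisfies $\Gamma(P)\le\sqrt N$.

\begin{corollary}\label{cor:gamma}
For every $P$ and every adaptive adversary, CalFlow satisfies
\[
\E[\Reg]\lesssim L\bigl(H+H^2\Gamma(P)\bigr)\sqrt K+L^2H\,\E|\cZ_K|.
\]
\end{corollary}
\begin{proof}
A function $V$ with values in $[0,H]$ has $\var_z(V)\le H^2\nu(z)$. The set of occupancy measures is convex, so $\frac1K\E\sum_kI_k(\cdot)=q^{\bar\pi}$ for some policy $\bar\pi$. Jensen's inequality gives $\E\sqrt{\Sigma(z)}\le H\sqrt{Kq^{\bar\pi}(z)\nu(z)}$. Sum over the $H$ layers and use $\Lambda(z)\le K$.
\end{proof}

\section{Lower Bounds}

Corollary~\ref{cor:class} is tight in all of its parameters, provided the horizon is long enough to reach the states.

\begin{theorem}[All three terms are necessary]\label{thm:class-lower}
Let $A\ge2$, $H\ge6$, $S\ge3H$ and $A^{\lfloor H/3\rfloor}\ge S/H$. For all $K,N,\sigma,\rho$ and every algorithm, some instance in $\mathcal C(N,\sigma,\rho)$ with an oblivious adversary has
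\[
\E[\Reg]\gtrsim\min\bigl\{HK,\ \rho H\sqrt K+\sigma\sqrt{NK}+HSA\bigr\}.
\]
\end{theorem}

This result concerns a specially built family of MDPs. The next one applies to every MDP. Let $\mathcal N_\kappa(P)$ be the set of transition functions $P'$ with $|P'(s'\mid z)-P(s'\mid z)|\le\kappa P(s'\mid z)$ for all $z,s'$. Let $\mathcal R_K(P,\kappa)$ be the minimax expected regret against adaptive adversaries when the learner is given $P$ and is told that the true dynamics lie in $\mathcal N_\kappa(P)$.

\begin{theorem}[Every transition function]\label{thm:instance}
Let $A\ge2$. For every $P$ and $\kappa\in(0,1/H]$ there is $K_0$ such that, for all $K\ge K_0$,
\[
\bigl(H+\Gamma(P)\bigr)\sqrt K\lesssim\mathcal R_K(P,\kappa)\lesssim\bigl(H+H^2\Gamma(P)\bigr)\sqrt K\log(SAK).
\]
CalFlow attains the upper bound without being given $P$.
\end{theorem}

For the lower bound we hide an independent bandit problem at each state of one layer. The learner could try to concentrate its visits on a few of these states and solve only their problems. The adversary prevents this by lowering the reward at states that have been visited too often. Both theorems are proved in Appendix~\ref{app:lower}.

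\section{Discussion}

For a fixed horizon, Theorem~\ref{thm:instance} determines the cost of unknown dynamics on every MDP up to a logarithm. It leaves a gap of $H^2$, and its lower bound uses an adaptive adversary. We do not know the exact horizon dependence for each $P$, or whether $\Gamma(P)$ is necessary for each $P$ against oblivious adversaries.

Full information is essential. With bandit feedback and $H=S=1$, a bound like Theorem~\ref{thm:main} would contradict the $\Omega(\sqrt{AK})$ lower bound of \citet{auer2002}. Finally, CalFlow solves a convex program in each episode. It would be interesting to obtain the same guarantee with per-state updates like those of \citet{schlisselberg2026}.

\begin{thebibliography}{99}\small
\bibitem[Audibert et~al.(2009)]{audibert2009} J.-Y. Audibert, R. Munos, and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 2009.
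\bibitem[Auer et~al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Azar et~al.(2017)]{azar2017} M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Baird(1995)]{baird1995} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Beygelzimer et~al.(2011)]{beygelzimer2011} A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.
\bibitem[Brown et~al.(2010)]{brown2010} D. Brown, J. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 2010.
\bibitem[Chen et~al.(2021)]{chen2021} L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. \emph{COLT}, 2021.
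\bibitem[Chen et~al.(2024)]{chen2024} M. Chen, A. Pacchiano, and X. Zhang. State-free reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Domingues et~al.(2021)]{domingues2021} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Even-Dar et~al.(2009)]{even2009} E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
\bibitem[Hazan and Kale(2010)]{hazan2010} E. Hazan and S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. \emph{Machine Learning}, 2010.
\bibitem[Jin et~al.(2020)]{jin2020} C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Lee et~al.(2020)]{lee2020} C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
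\bibitem[Li and Tsuchiya(2026)]{li2026minimax} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Li et~al.(2026a)]{li2026data} M. Li, T. Tsuchiya, and K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.
\bibitem[Li et~al.(2026b)]{li2026policy} M. Li, T. Tsuchiya, and K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.
\bibitem[Neu et~al.(2012)]{neu2012} G. Neu, A. Gy\"orgy, and C. Szepesv\'ari. The adversarial stochastic shortest path problem with unknown transition probabilities. \emph{AISTATS}, 2012.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem[Rosenberg and Mansour(2019)]{rosenberg2019} A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.
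\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026} O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
\bibitem[Steinhardt and Liang(2014)]{steinhardt2014} J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. \emph{ICML}, 2014.
\bibitem[Tiapkin et~al.(2025)]{tiapkin2025} D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. \emph{AISTATS}, 2025.
\bibitem[Vovk et~al.(2005)]{vovk2005} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Zanette and Brunskill(2019)]{zanette2019} A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. \emph{ICML}, 2019.
\bibitem[Zhang(2026)]{zhang2026} M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
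\bibitem[Zhang et~al.(2025)]{zhang2025} Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. \emph{Journal of the ACM}, 2025.
\bibitem[Zhou et~al.(2023)]{zhou2023} R. Zhou, Z. Zhang, and S. S. Du. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. \emph{ICML}, 2023.
\bibitem[Zimin and Neu(2013)]{zimin2013} A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NeurIPS}, 2013.
\bibitem[Zimmert and Lattimore(2019)]{zimmert2019} J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{General Lemmas}

\subsection{Flows}

\begin{lemma}\label{lem:flows}
\begin{enumerate}
\item[(a)] Every $x\in\cX$ has $x(z)\le2$. If $\bar V$ is the value function of $\pi_x$ under $P_x$ and a reward $r:\cZ\to[0,1]$, then $\ip xr\le\bar V(s_1)+H/K$.
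\item[(b)] For every policy $\pi$ there is $x^\pi\in\cX$ with model $P$ such that $x^\pi(z)\ge q^\pi(z)$ for all $z$ and $\sum_z(x^\pi(z)-q^\pi(z))\le H/K$.
\item[(c)] $\cX$ contains a point whose coordinates are all positive.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:flow}, each layer carries mass at most $1+SA\gamma\le2$. Substituting $r=\bar Q-P_x\bar V$ gives
\[
\ip xr=\sum_{s\in\cS}\bar V(s)\Bigl(\sum_ax(s,a)-\sum_zx(z,s)\Bigr)
=\bar V(s_1)+A\gamma\sum_{s\in\cS}\bar V(s),
\]
which proves (a).

For (b), let $q^\pi(z\mid z')$ be the probability of visiting $z$ when starting at the pair $z'$ and then following $\pi$, so that $q^\pi(z\mid z)=1$. Set
\[
x^\pi(z,s')=\Bigl(q^\pi(z)+\gamma\sum_{z'}q^\pi(z\mid z')\Bigr)P(s'\mid z).
\]
This is a unit flow from $s_1$ plus a flow of size $\gamma$ from every pair, so it satisfies \eqref{eq:flow}. The added mass is at most $\gamma SAH=H/K$. For (c), repeat the construction with uniform transitions in place of $P$.
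\end{proof}

\subsection{Regularizers}

We write $D_f(y',y)=f(y')-f(y)-\ip{\nabla f(y)}{y'-y}$.

\begin{lemma}\label{lem:regularizers}
Let $t,t'\in[\gamma,2]$, and let $y,y'$ be nonnegative vectors with at most $S$ coordinates and sums $t,t'$. Then $0\le\psi(t)\le Lt$ and $0\le\Phi(y)\le4L^2$. If $y$ is positive, then
\[
D_\psi(t',t)\ge(\sqrt{t'}-\sqrt t)^2,
\qquad
D_\Phi(y',y)\ge\frac1t\sum_i\bigl(\sqrt{y'_i}-\sqrt{y_i}\bigr)^2.
\]
\end{lemma}
\begin{proof}
The range of $\psi$ follows from $\log(2/\gamma)\le L$. Since $-\log v\ge1-v$, we have $t'\log(t'/t)\ge2t'-2\sqrt{tt'}$. This gives the bound on $D_\psi(t',t)=t'\log(t'/t)-t'+t$.

Put $p=y/t$. Then $1\le\sum_ip_i^\alpha\le S^{1-\alpha}\le2$, so $\gamma\le\sum_iy_i^\alpha\le4$, which gives the range of $\Phi$. Let $\zeta_i=p_i^\alpha/\sum_jp_j^\alpha\ge p_i/2$ and $v_i=y_i'/y_i$. Then
\[
\frac{D_\Phi(y',y)}{4L}
=-\log\sum_i\zeta_iv_i^\alpha+\alpha\sum_i\zeta_i(v_i-1)
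\ge\sum_i\zeta_i\bigl[1-v_i^\alpha+\alpha(v_i-1)\bigr].
\]
Weighted AM--GM gives $v^\alpha\le(2\alpha-1)v+2(1-\alpha)\sqrt v$. Hence each bracket is at least $(1-\alpha)(\sqrt{v_i}-1)^2$. As $1-\alpha=1/(2L)$, we obtain $D_\Phi(y',y)\ge\sum_ip_i(\sqrt{v_i}-1)^2$.
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:concentration}
Let $X_1,\dots,X_K$ be martingale differences with $|X_k|\le R$, and let $W_n$ be the sum of their first $n$ conditional variances. With probability at least $1-2K^2e^{-L}$,
\[
\Bigl|\sum_{k\le n}X_k\Bigr|\le3\sqrt{LW_n}+2RL\qquad\text{for all }n\le K.
\]
If $X_k=Y_k-\bar Y_k$, where $Y_k\in[0,R]$ has conditional mean $\bar Y_k$, then the right side is at most $\frac12\sum_{k\le n}\bar Y_k+7RL$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:freedman} to both signs, every $n$, and $\eta=2^{-i}/R$ for $0\le i<K$. If $W_n\le R^2L$, use $\eta=1/R$. Otherwise $\eta^\star=\sqrt{L/W_n}$ lies in $[1/(R\sqrt K),1/R]$, and we use a grid point in $(\eta^\star/2,\eta^\star]$. The last claim follows from $W_n\le R\sum_{k\le n}\bar Y_k$ and AM--GM.
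\end{proof}

\subsection{Calibration}

\begin{lemma}\label{lem:lms}
For any outcomes $c_i\in[-B,B]$, the forecaster \eqref{eq:forecaster} satisfies $0\le R_i-R_{i-1}\le36B$ and
\[
\Bigl\|\sum_{i\le n}f_i(c_i-p_i)\Bigr\|_2^2+\sum_{i\le n}p_i^2\le\sum_{i\le n}c_i^2 .
\]
\end{lemma}
\begin{proof}
Since $U_i\ge B^2L$, the increments of $\sqrt{LU_i}$ lie in $[0,B/2]$. Together with $R_1\le36B$, this proves the first claim.

Let $\vartheta_i=\sum_{i'<i}f_{i'}(c_{i'}-p_{i'})$. Clipping ensures that $(\ip{\vartheta_i}{f_i}-p_i)(c_i-p_i)\le0$. As $\|f_i\|_2\le1$,
\[
\|\vartheta_{i+1}\|_2^2-\|\vartheta_i\|_2^2\le2p_i(c_i-p_i)+(c_i-p_i)^2=c_i^2-p_i^2.
\]
Summing over $i$ proves the second claim.
\end{proof}

\section{Generic Algorithm}\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\Psi_k$ be the regularizer in \eqref{eq:ftrl}, set $\Psi_{K+1}=\Psi_K$, and let $G_k(x)=\ip x{\sum_{k'<k}g_{k'}}-\Psi_k(x)$. By Lemma~\ref{lem:regularizers}, $0\le\Psi_k\le\Psi_{k+1}$ on $\cX$.

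If $w_k(z)>0$, then $x_k(z,\cdot)$ is positive. Otherwise, a step of size $t$ towards the point of Lemma~\ref{lem:flows}(c) would gain order $t^\alpha$ in the objective and lose only $O(t)$. Hence $\Psi_k$ is differentiable at $x_k$, and first-order optimality gives
\[
G_k(x)\le G_k(x_k)-\ip{x-x_k}{\widehat r_k}-D_{\Psi_k}(x,x_k)\qquad\text{for all }x\in\cX.
\]
Since $G_{k+1}(x)\le G_k(x)+\ip x{g_k}$, it follows that
\begin{equation}\label{eq:step}
\max_\cX G_{k+1}\le\max_\cX G_k+\ip{x_k}{g_k}
+\max_{x\in\cX}\bigl\{\ip{x-x_k}{g_k-\widehat r_k}-D_{\Psi_k}(x,x_k)\bigr\}.
\end{equation}
For $t,t'\ge0$, $w>0$ and $g\le w/2$, writing $v=\sqrt{t'}-\sqrt t$ gives
\[
g(t'-t)-wv^2=2g\sqrt t\,v-(w-g)v^2\le\frac{2tg^2}{w}.
\]
Lower bound $D_{\Psi_k}$ by Lemma~\ref{lem:regularizers}. Apply the last display to each pair with $(g,w)=(u_k-\widehat r_k,\lambda_k)$. Apply it also to each coordinate $(z,s')$ having $w_k(z)>0$, with $(g,w)=(\theta_k,w_k)/x_k(z)$. This bounds the last maximum in \eqref{eq:step} by
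\[
2\sum_z\left[\frac{x_k(z)(u_k(z)-\widehat r_k(z))^2}{\lambda_k(z)}+\frac{\bar P_k\theta_k^2(z)}{w_k(z)}\right].
\]
Sum \eqref{eq:step} over $k$, use $G_1\le0$, and bound $\Psi_K(x)$ by Lemma~\ref{lem:regularizers}.
\end{proof}

\section{Upper Bound, Unknown Dynamics}\label{app:upper}

\subsection{Good Event}

Each pair has $J\le\log_2(4SAK)\le L$ forecasters. For a forecaster of $z$, we abbreviate $PF_i=\sum_{s'}P(s'\mid z)F_i(s')$ and $W_n=\sum_{i<n}PF_i^2$.

\begin{definition}
Let $\cE_1$ be the event that, for every forecaster and every $n$ up to its number of calls,
\[
\Bigl|\sum_{i<n}c_i^2-W_n\Bigr|\le\frac{W_n}2+7B^2L,
\qquad
\Bigl|\sum_{i<n}\widetilde\omega_i(c_i-PF_i)\Bigr|\le3\sqrt{LW_n}+4BL,
\]
both for $\widetilde\omega_i\equiv1$ and for $\widetilde\omega_i\equiv\omega_i$.
\end{definition}

\begin{definition}
Let $\cE_2$ be the event that, for every $z$,
\[
\Bigl|\sum_kI_k(z)\,\epsilon_k(z)\,\frac{e_k(z)-\Delta_k(z)}{4H}\Bigr|\le3\sqrt{LM(z)}+2HL.
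\]
\end{definition}

List the $2HK$ random draws of actions and successors in chronological order, indexed by $t$. To the draw of $a_{k,h}$ attach $X_t=\Delta_k(z_{k,h})$, whose conditional mean is $\bar X_t=\Delta_k(s_{k,h})$. To the draw of $s_{k,h+1}$ attach $X_t=\Delta_k(s_{k,h+1})$, whose conditional mean is $\bar X_t=P\Delta_k(z_{k,h})$. The conditioning includes $r_k$, which is fixed before the trajectory. Let $v_t$ be the conditional variance of $X_t$, and put $\chi(x)=x+x^2/(8H)$.

\begin{definition}
Let $\cE_3$ be the event that
\[
\sum_t\bigl(\chi(X_t)-\chi(\bar X_t)\bigr)\ge\frac1{16H}\sum_tv_t-32HL.
\]
\end{definition}

\begin{lemma}\label{lem:good}
The event $\cE=\cE_1\cap\cE_2\cap\cE_3$ has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Fix $z$ in layer $h$. Condition on the history through the choice of $z_{k,h}$, including $r_k$. This determines $I_k(z)$, $\epsilon_k(z)$, which forecaster of $z$ is called, if any, and the inputs of all earlier calls. If this is call $i+1\ge2$ of a forecaster, then $c_i=F_i(s_{k,h+1})$ has conditional mean $PF_i$ and conditional second moment $PF_i^2$. Thus $\cE_1$ follows from three applications of Lemma~\ref{lem:concentration} per forecaster, with increments set to zero in episodes where it records no outcome.

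Under the same conditioning, if $I_k(z)=1$ then $e_k(z)$ has mean $\Delta_k(z)$ and differs from it by at most $H$. The increments in $\cE_2$ are therefore centered, bounded by $H$, and have conditional variance at most $I_k(z)\mu_k(z)$. So $\cE_2$ needs one application per pair.

On $[-H,H]$ the function $\chi$ is $\frac54$-Lipschitz and its range has length $2H$. Hence $\chi(X_t)-\chi(\bar X_t)$ has conditional mean $v_t/(8H)$, deviates from that mean by at most $2H$, and has conditional variance at most $2v_t$. Lemma~\ref{lem:freedman} with $\eta=1/(32H)$ gives $\cE_3$ with probability at least $1-e^{-L}$.

Since $J\le2SAK$, we have used at most $SA(3J+1)+1\le10S^2A^2K$ events. Their total failure probability is at most $20S^2A^2K^3e^{-L}\le\delta$.
\end{proof}

\subsection{Analysis}

\begin{lemma}\label{lem:decomposition}
Inequality \eqref{eq:decomposition} holds for every policy $\pi$ and every realization.
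\end{lemma}
\begin{proof}
We first check the hypotheses of Theorem~\ref{thm:generic}. The weights are nondecreasing. As $\lambda_k\ge8$, we have $|u_k-\widehat r_k|\le2|r_k-\widehat r_k|\le\lambda_k/2$. At a repeat visit, Lemma~\ref{lem:lms} gives $|\theta_k|\le38B\le w_k/2$. Elsewhere $\theta_k=0$.

Apply the theorem with $x=x^\pi$. The stability term for the rewards is at most $\sum_k\ip{x_k}{8(r_k-\widehat r_k)^2/\lambda_k}$, and it cancels against the correction in $u_k$. Because the model of $x^\pi$ is $P$, what remains is
\begin{align*}
\sum_k\ip{x^\pi-x_k}{r_k}&\le\Rew+4L^2\sum_{z\in\cZ_K}w_K(z)\\
&\quad+\sum_{z\in\cZ_K}\sideset{}{'}\sum_k\Bigl[\bar P_k\theta_k(z)+\frac{2\bar P_k\theta_k^2(z)}{w_k(z)}-\frac{x^\pi(z)}{x_k(z)}P\theta_k(z)\Bigr].
\end{align*}
Fix a repeat visit and suppress $k$ and $z$. We have $\bar Pd=0$, $Pd=-\epsilon$ and $Pd^2=\mu$. By \eqref{eq:penalty} and \eqref{eq:Fd},
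\[
\bar P\theta=P\theta-\Bigl(1+\frac e{4H}\Bigr)\epsilon+\frac{9(\mu-\bar Pd^2)}w,
\qquad
2\bar P\theta^2\le4b^2+9\bar Pd^2.
\]
The terms $\bar Pd^2$ cancel, so the bracket is at most
\[
\Bigl(1-\frac{x^\pi}{x}\Bigr)P\theta+\frac{9\mu+4b^2}w-\Bigl(1+\frac e{4H}\Bigr)\epsilon.
\]
Extending the sum of the last term to first visits costs at most $2H$ per visited pair. Finally, Lemma~\ref{lem:flows} gives
\[
V_k^\pi-V_k^{\pi_k}\le\ip{x^\pi-x_k}{r_k}+\Delta_k(s_1)+H/K.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reward}
$\Rew\lesssim L\sum_zq^\pi(z)\sqrt{\Lambda(z)}+HL$.
\end{lemma}
\begin{proof}
Fix $z$ and let $t_k=r_k(z)-\widehat r_k(z)$. The recursion for a sample variance gives $\Lambda(z)=\sum_k\frac{k-1}kt_k^2$, so $\sum_kt_k^2\le1+2\Lambda(z)$. Since $\lambda_k(z)^2\ge\sum_{k'\le k}t_{k'}^2$, we have $\sum_kt_k^2/\lambda_k(z)\le2(\sum_kt_k^2)^{1/2}$. Hence $\Rew\lesssim L\sum_zx^\pi(z)(1+\sqrt{\Lambda(z)})$. Now use Lemma~\ref{lem:flows}(b) and $\Lambda(z)\le K$.
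\end{proof}

\begin{lemma}\label{lem:forecast}
Assume $\cE$. After its $n$th call, every forecaster satisfies
\begin{enumerate}
\item[(a)] $\sum_{i\le n}\omega_i(b_i-PF_i)\ge0$;
\item[(b)] $\sum_{i\le n}(b_i-PF_i)\le54\sqrt{LU_n}$;
\item[(c)] $\sum_{i\le n}(b_i^2+PF_i^2)\lesssim U_n\lesssim W_n+H^2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part of $\cE_1$ gives $W_n\le14U_n$ and $U_n\le\frac32W_n+8B^2L$. The predictions $p_1,\dots,p_n$ do not depend on $c_n$, so we may apply Lemma~\ref{lem:lms} with $c_n$ replaced by $0$. Combining it with the second part of $\cE_1$, for either choice of $\widetilde\omega$,
\[
\Bigl|\sum_{i\le n}\widetilde\omega_i(p_i-PF_i)\Bigr|
\le\sqrt{2U_n}+3\sqrt{14LU_n}+4BL+B\le18\sqrt{LU_n}.
\]
The left side is also at most $2Bn$, and hence it is at most $R_n/2$. Since $R_i$ is nondecreasing and $\omega_i\ge1/2$, we have $\sum_{i\le n}\omega_i(R_i-R_{i-1})\ge R_n/2$. This proves (a). The sum in (b) is at most $R_n/2+R_n\le54\sqrt{LU_n}$.

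For (c), Lemma~\ref{lem:lms} gives $\sum_{i\le n}p_i^2\le U_n$ and
\[
\sum_{i\le n}(R_i-R_{i-1})^2\le36BR_n\le36^2B\sqrt{LU_n}\le36^2U_n.
\]
Also $\sum_{i\le n}PF_i^2\le W_n+B^2\le15U_n$.
\end{proof}

\begin{lemma}\label{lem:local}
Assume $\cE$. For every $\pi$ and $z\in\cZ_K$, $\Loc(z)\lesssim L\sqrt{M(z)}+HL^2$.
\end{lemma}
\begin{proof}
Let $U^{(k)}$ be the sum of the current values $U_n$ at the end of episode $k$, taken over the forecasters of $z$ that have been called. By Lemma~\ref{lem:forecast}(c), \eqref{eq:Fd} and $J\le L$,
\[
U^{(K)}\lesssim M(z)+H^2L^2.
\]
It therefore suffices to bound each part of $\Loc(z)$ by $O(L\sqrt{U^{(K)}}+HL^2)$. For $4L^2w_K(z)$ this follows from $C_K(z)\le U^{(K)}$.

On the calls of forecaster $(z,j)$ we have $P\theta_k(z)=b_i-PF_i$ and $1/x_k(z)=\omega_i/(2^j\gamma)$. Lemma~\ref{lem:forecast}(a) thus gives $\sum'_kP\theta_k(z)/x_k(z)\ge0$. By Lemma~\ref{lem:forecast}(b) and Cauchy--Schwarz,
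\[
\sideset{}{'}\sum_k\Bigl(1-\frac{x^\pi(z)}{x_k(z)}\Bigr)P\theta_k(z)\le54\sqrt{LJU^{(K)}}\le54L\sqrt{U^{(K)}}.
\]

Finally, let $T_k$ be the sum of $9\mu_{k'}(z)+4b_{k'}(z)^2$ over repeat visits $k'\le k$. By \eqref{eq:Fd}, $\mu_{k'}(z)\le4PF_{k'}^2(z)$. At most one outcome for $z$ is recorded in episode $k$, so Lemma~\ref{lem:forecast}(c) gives, at each repeat visit,
\[
T_k\lesssim U^{(k)}\le JB^2L+C_k(z)+B^2\lesssim L^2w_k(z)^2.
\]
Consequently,
\[
\sideset{}{'}\sum_k\frac{T_k-T_{k-1}}{w_k(z)}
\lesssim L\sideset{}{'}\sum_k\frac{T_k-T_{k-1}}{\sqrt{T_k}}
\le2L\sqrt{T_K}\lesssim L\sqrt{U^{(K)}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bias}
Assume $\cE$. Then
\[
\Bias\le32HL+\sum_{z\in\cZ_K}\Bigl[3\sqrt{LM(z)}+2HL-\frac{\Err(z)}{16H}\Bigr].
\]
\end{lemma}
\begin{proof}
By $\cE_2$, replacing $e_k(z)$ with $\Delta_k(z)$ in $\Bias$ costs at most $3\sqrt{LM(z)}+2HL$ per visited pair. Since $\epsilon_k=\Delta_k-P\Delta_k$,
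\[
\Bigl(1+\frac{\Delta_k(z)}{4H}\Bigr)\epsilon_k(z)
=\chi\bigl(\Delta_k(z)\bigr)-\chi\bigl(P\Delta_k(z)\bigr)+\frac{\epsilon_k(z)^2}{8H}.
\]
Sum this identity along the trajectory of episode $k$. Adding and subtracting $\chi(\Delta_k(s_{k,h}))$, and using that $\Delta_k$ vanishes at the terminal state, the sum equals
\[
\chi\bigl(\Delta_k(s_1)\bigr)+\sum_{t\text{ in episode }k}\bigl(\chi(X_t)-\chi(\bar X_t)\bigr)+\sum_h\frac{\epsilon_k(z_{k,h})^2}{8H}.
\]
Now sum over $k$, and use $\chi(x)\ge x$ and $\cE_3$. For the draw of $s_{k,h+1}$ we have $v_t=\var_{z_{k,h}}(\Delta_k)$, and the other $v_t$ are nonnegative. The total is therefore at least
\[
\sum_k\Delta_k(s_1)+\frac1{16H}\sum_z\Err(z)-32HL.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\cE$, which does not depend on $\pi$. Substitute Lemmas~\ref{lem:reward}, \ref{lem:local} and~\ref{lem:bias} into \eqref{eq:decomposition}, and use \eqref{eq:M} and $|\cZ_K|\ge1$. For a universal constant $C$, the regret to $\pi$ is at most
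\[
CL\sum_zq^\pi(z)\sqrt{\Lambda(z)}
+\sum_{z\in\cZ_K}\Bigl[CL\sqrt{\Sigma(z)}+CHL^2+CL\sqrt{\Err(z)}-\frac{\Err(z)}{16H}\Bigr].
\]
By AM--GM, the last two terms in the bracket sum to at most $4C^2HL^2$. Lemma~\ref{lem:good} completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Two Basic Bounds}

\begin{lemma}\label{lem:experts}
Let $A\ge2$. For every $P$, $\rho\in[0,1]$ and algorithm, some fixed reward sequence with values in $[0,\rho]$ has $\E[\Reg]\gtrsim\rho H\sqrt K$.
\end{lemma}
\begin{proof}
Let $r_k(s,a)=\rho\ind{a=a_k}$, where the $a_k$ are independent and uniform on two fixed actions. The learner earns at most $\rho HK/2$ in expectation. Always playing the more frequent of the two actions earns $\rho H(K/2+\Omega(\sqrt K))$ in expectation.
\end{proof}

The next lemma is the argument of \citet{auer2002} with unequal variances. Fix an algorithm, an adversary, a transition function $P_0$, a nonempty set of pairs $\cB$ and an integer $n\ge1$. For each $z\in\cB$, fix a set $G_z$ of successors with $p_z=P_0(G_z\mid z)\in(0,1)$. Put
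\[
\tau_z^2=p_z(1-p_z),\qquad\tau^2=\sum_{z\in\cB}\tau_z^2,\qquad\beta=\frac{\tau}{8\sqrt n}.
\]
A \emph{random perturbation on $\cB$} draws $z^\star=z$ with probability $\tau_z^2/\tau^2$, and an independent uniform sign $\xi$. It then rescales $P_0(\cdot\mid z^\star)$ on $G_{z^\star}$ and on its complement so that $G_{z^\star}$ has probability $p_{z^\star}+\xi\beta$. Let $T(z)$ count the visits to $z$ among the first $n$ visits to $\cB$.

\begin{lemma}\label{lem:testing}
If $\beta\le\min_{z\in\cB}\tau_z^2/2$, then $\E[\xi T(z^\star)]\le n/8$ under the random perturbation.
\end{lemma}
\begin{proof}
Fix $z^\star=z$ and $\xi$, and let $p'=p_z+\xi\beta$. The KL divergence from the original to the perturbed transition is at most $\beta^2/(p'(1-p'))\le2\beta^2/\tau_z^2$. Stop the interaction at the $n$th visit to $\cB$, and write $\E_0$ for expectation under $P_0$. The chain rule and Pinsker's inequality give
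\[
\bigl|\E_{z,\xi}T(z)-\E_0T(z)\bigr|\le\frac{n\beta}{\tau_z}\sqrt{\E_0T(z)}.
\]
Average over $\xi$ and $z^\star$. Since $\sum_zT(z)\le n$, Cauchy--Schwarz gives
\[
\E[\xi T(z^\star)]\le\frac{n\beta}{\tau^2}\sum_z\tau_z\sqrt{\E_0T(z)}\le\frac{n\beta\sqrt n}\tau=\frac n8.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class-lower}}

We use a tree construction in the style of \citet{domingues2021}. Let $m=\lfloor H/3\rfloor$ and $\ell=\lfloor S/H\rfloor-2$. Each layer has $\ell$ \emph{lane} states, a good state and a bad state. Any remaining states are unreachable. All transitions are deterministic unless stated otherwise.

The first $m$ steps form a tree that reaches every lane, which is possible because $A^m\ge\ell$. In layers $m+1,\dots,2m$, one action at each lane state stays in the lane. The other $A-1$ actions are \emph{exits}, which lead to the good or the bad state. Good and bad states persist, as do the lanes after layer $2m$. Rewards are paid only in the last $m$ layers. Each episode uses at most one exit, and the number of exits is $E=\ell m(A-1)\ge\max\{2,SA/40\}$.

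\paragraph{The additive term.}
Let one uniformly random exit lead to the good state and all others to the bad state. Pay $1$ in good states and $0$ elsewhere. These instances lie in $\mathcal C(0,0,0)$. Until the good exit is used, the observations are distributed as if all exits were bad. The probability that it is used within $k$ episodes is thus at most $k/E$. Each of the first $\min\{K,\lfloor E/2\rfloor\}$ episodes has expected regret at least $m/2$, and the other episodes have nonnegative regret. This gives $\Omega(H\min\{K,E\})$, which proves the theorem when $K<E$. Assume from now on that $K\ge E$, so that this bound is $\Omega(HSA)$.

\paragraph{The variance term.}
Suppose $N\ge1$. Let $\cB$ consist of $N'=\min\{N,E\}\ge N/40$ exits, each leading to the good state with probability $1/2$. Redirect the other exits to stay in their lanes. Pay $\sigma/H$ in good states, $\sigma/(2H)$ in lane states and $0$ in bad states. Apply a random perturbation on $\cB$, with $n=K$ and $G_z$ the good state. Then $\beta=\sqrt{N'/K}/16$ satisfies the hypothesis of Lemma~\ref{lem:testing}, and all resulting instances lie in $\mathcal C(N,\sigma,0)$. The value of $\pi$ is $\frac{m\sigma}H(\frac12+\xi\beta q^\pi(z^\star))$. Hence the average regret is at least
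\[
\frac{m\sigma}H\,\beta\Bigl(\frac K2-\frac K8\Bigr)\gtrsim\sigma\sqrt{NK}.
\]

\paragraph{The reward term.}
Lemma~\ref{lem:experts} with deterministic dynamics gives an instance in $\mathcal C(0,0,\rho)$ with regret $\Omega(\rho H\sqrt K)$. The largest of the three bounds is at least a third of their sum. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

If $P'\in\mathcal N_\kappa(P)$, its occupancy measures exceed those of $P$ by a factor of at most $(1+1/H)^H\le e$. The quantity $\nu(z)=\sum_{y\ne y'}P(y\mid z)P(y'\mid z)$ grows by a factor of at most $4$. Hence $\Gamma(P')\le4\Gamma(P)$, and Corollary~\ref{cor:gamma} gives the upper bound for large $K$.

For the lower bound, Lemma~\ref{lem:experts} supplies the term $H\sqrt K$. It remains to obtain $\Gamma(P)\sqrt K$ when $\Gamma(P)>0$. Let $h$ and $\bar\pi$ attain the maximum defining $\Gamma(P)$, and write $\bar q=q^{\bar\pi}$. Then $h<H$, because the last layer has a single successor.

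\paragraph{A common test set.}
For $G\subseteq\cS_{h+1}$ and $z$ in layer $h$, let $p_z=P(G\mid z)$ and $\tau_z^2=p_z(1-p_z)$. We always have $\tau_z^2\le\nu(z)/2$, and a uniformly random $G$ has $\E\tau_z^2=\nu(z)/4$. Thus $\E\tau_z\ge\sqrt{\nu(z)/8}$. Writing $\tau_s^2=\sum_a\tau_{(s,a)}^2$, we can therefore fix $G$ such that
\begin{equation}\label{eq:testset}
\sum_{s\in\cS_h}\tau_s\sqrt{\bar q(s)}\ge\sum_{z\in\cS_h\times\cA}\tau_z\sqrt{\bar q(z)}\ge\frac{\Gamma(P)}{\sqrt8},
\end{equation}
where the first step is Cauchy--Schwarz.

\paragraph{The dynamics.}
Let $\cS'=\{s\in\cS_h:\tau_s\bar q(s)>0\}$. Independently for each $s\in\cS'$, apply a random perturbation on $\cB_s=\{(s,a):\tau_{(s,a)}>0\}$, with $G_z=G$ and $n_s=\lceil K\bar q(s)\rceil$. Denote its pair, sign and size by $z_s^\star$, $\xi_s$ and $\beta_s=\tau_s/(8\sqrt{n_s})$. Call the resulting dynamics $P'$, and let $p'_z=P'(G\mid z)$. For large $K$ we have $P'\in\mathcal N_\kappa(P)$ and $n_s\le2K\bar q(s)$, and the hypothesis of Lemma~\ref{lem:testing} holds at every $s\in\cS'$. Occupancy measures at layer $h$ are the same under $P$ and $P'$.

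\paragraph{The rewards.}
For $s\in\cS_h$, let $Y_k(s)=\sum_{k'\le k}\ind{s_{k',h}=s}-k\bar q(s)$. The adversary plays
\[
r_k(s,a)=
\begin{cases}
\frac12(1-p_{(s,a)})+\frac14\bigl(1-Y_{k-1}(s)/K\bigr)&s\in\cS_h,\\
\frac12&s\in G,\\
0&\text{otherwise.}
\end{cases}
\]
These rewards lie in $[0,1]$, and the rule does not depend on the perturbations. Under $P'$,
\[
V_k^\pi=\frac34+\frac12\sum_{z\in\cS_h\times\cA}q^\pi(z)(p_z'-p_z)-\frac1{4K}\sum_{s\in\cS_h}q^\pi(s)Y_{k-1}(s).
\]

\paragraph{The regret.}
Consider the comparator that follows $\bar\pi$ before layer $h$ and, at $s\in\cS'$, selects the pair $z_s^\star$ exactly when $\xi_s=1$. It exists because $A\ge2$. Averaging over the perturbations,
\[
\E[\Reg]\ge\frac12\sum_{s\in\cS'}\beta_s\Bigl(\frac{K\bar q(s)}2-\E\Bigl[\xi_s\sum_kI_k(z_s^\star)\Bigr]\Bigr)
+\frac1{4K}\E\sum_k\ip{Y_{k-1}}{Y_k-Y_{k-1}}.
\]
Since $\|Y_k-Y_{k-1}\|_2^2\le2$, the last term is at least $\E\|Y_K\|_2^2/(8K)-1/4$.

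At most $|Y_K(s)|$ visits to $\cB_s$ occur after the first $n_s$. Applying Lemma~\ref{lem:testing} conditionally on the perturbations at the other states gives
\[
\E\Bigl[\xi_s\sum_kI_k(z_s^\star)\Bigr]\le\frac{n_s}8+\E|Y_K(s)|.
\]
By AM--GM, $\frac12\beta_s|Y_K(s)|\le Y_K(s)^2/(8K)+K\beta_s^2/2$. Using also $K\bar q(s)\ge n_s/2$, we conclude that
\[
\E[\Reg]\ge\sum_{s\in\cS'}\Bigl(\frac{\beta_sn_s}{16}-\frac{K\beta_s^2}2\Bigr)-\frac14
\ge\frac{\sqrt K}{128}\sum_{s\in\cS'}\tau_s\sqrt{\bar q(s)}-\sum_{s\in\cS'}\frac{\tau_s^2}{128\,\bar q(s)}-\frac14.
\]
The subtracted terms do not depend on $K$. By \eqref{eq:testset}, the right side is at least $\Gamma(P)\sqrt K/400$ for large $K$, and some realization of $P'$ has at least this expected regret. \qed

\section{Useful Existing Results}

\begin{lemma}[Freedman's inequality; \citealp{beygelzimer2011}, Theorem~1]\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le R$, and let $W$ be the sum of their conditional variances. For fixed $\eta\in(0,1/R]$ and $L>0$, with probability at least $1-e^{-L}$,
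\[
\sum_tX_t\le\eta W+L/\eta.
\]
\end{lemma}

\begin{lemma}[Law of total variance; see \citealp{azar2017,schlisselberg2026}]\label{lem:ltv}
For every Markov policy $\pi$ and reward $r:\cZ\to[0,1]$, the trajectory $z_1,\dots,z_H$ of $\pi$ satisfies
\[
\sum_zq^\pi(z)\var_z(V^\pi)\le\var\Bigl(\sum_{h=1}^Hr(z_h)\Bigr)\le H^2.
\]
\end{lemma}

\end{document}
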